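# MORE ITEMS CAN REPLACE A TIE: INFORMATION ORDERS 4, 6, 8 AND 10 UNDER SELECTIVE RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can extra items do the work of a tie category? Five items can, unless exactly half of the queries are answered. Consider binary Bradley–Terry comparisons in which each item has an unknown reporting bias and each pair has an unknown response intercept. At a constant true response rate $\rho$, three nearly equal items cannot be ranked. Four items have at most one observational twin, which exists and reverses the entire ranking whenever $\rho<1/2$. Five items identify the model for every $\rho\ne1/2$. For five or more items, the ranking information at gap $\Delta$ has order $\Delta^4$, $\Delta^6$, $\Delta^8$ or $\Delta^{10}$. The exponent depends only on how the utilities cluster and on whether $\rho$ exceeds $1/2$. A close race with minority response has order ten, with an explicit coefficient. Two uncalibrated reference items of different strengths reduce this to four, the order supplied by a scored tie. One stopping rule attains all these orders.

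## 1 INTRODUCTION

A reported win can mean that an item is preferred, or that its wins are more often reported. Anonymous (2026), called the source paper below, shows that binary feedback on one comparison cannot separate these explanations. It gives two remedies: a scored tie, which yields quartic information, and a second response protocol, which yields quadratic information.

Preference data usually contain a third resource, since each item meets several opponents. If reporting bias belongs to items, as utility does, the two explanations must remain consistent around every triangle. They are still confounded to first order. This paper determines whether the higher orders separate them, and at what cost.

There are three results. *First*, all exact aliases are found for four or more items. *Second*, the information order is determined for five or more items along every straight approach to the ranking boundary, against unrestricted alternatives in the model. *Third*, the leading coefficient is computed in the hardest regime, and the resulting sample orders are attained.

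The closest many-item result is the generic identifiability of two-component Bradley–Terry mixtures on five items (Zhang et al., 2022). The aliases here lie in the exceptional set that their theorem omits, and that theorem gives no rates. Singular likelihood rates (Rotnitzky et al., 2000) and logistic reflection aliases (Miao et al., 2016) are established phenomena. The contribution here is the exact classification for ranking. Appendix A records the borrowed ideas.

## 2 Many-Item Experiment and Triangle Identity

For $z\in\mathbb R^n$, taken modulo constants, write $z_{ij}=z_i-z_j$ and $T(z)_{ij}=\tanh z_{ij}$. A model $m=(v,b,a)$ consists of utilities $v$, reporting biases $b$, and intercepts $a_{ij}=a_{ji}$. All are unknown and unrestricted. With $\sigma$ the logistic function, a query of $(i,j)$ has law

$$P_m^{ij}(y)=\frac{1+y\tanh v_{ij}}2\,\sigma(a_{ij}+y\,b_{ij}),\qquad y=\pm1. \tag{1}$$

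The remaining mass is an observed nonresponse. For $n=2$, this is the source paper's binary model with a degree-one nuisance.

As in that paper, information is evaluated at a category-independent response baseline. The true model is $m_0=(u,0,\operatorname{logit}\rho)$, where $0<\rho<1$ and $u$ has distinct entries. The learner does not know that the truth has this form.

An *alias* is a model $m\ne m_0$ with the same law on every pair. Call $v$, or $m$, *wrong* if $u_{ij}v_{ij}<0$ for some pair. The ranking information is

$$\Gamma(u)=\sup_\pi\ \inf_{m\text{ wrong}}\ \sum_e\pi_eD_{\rm KL}(P^e_{m_0}\|P^e_m), \tag{2}$$

where $\pi$ ranges over distributions on pairs, also called edges. Implied constants may depend on $n$, $\rho$, a bound on $u$, and any fixed path under discussion. Put

$$q=1-\rho,\qquad K=1+\frac1q,\qquad \lambda=1-\frac3K=\frac{2\rho-1}{2-\rho},\qquad \mu=-\frac{1+\rho}{2-\rho}.$$

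Since $-1/2<\lambda<1$, we have $\lambda^3\ne\lambda$ unless $\rho=1/2$.

An alias must describe the population as a mixture of respondents with utilities $u$ and nonrespondents with some utilities $w$. The error in this description is

$$\varepsilon(v,w)=\|T(v)-\rho T(u)-qT(w)\|_\infty. \tag{3}$$

Let $\|m-m_0\|$ denote the largest absolute difference between corresponding outcome probabilities.

**Lemma 1 (Mixture reduction).** A vector $v\ne u$ is the utility vector of an alias if and only if $\varepsilon(v,w)=0$ for some $w$. The alias is then determined by $v$. For bounded $u$, every model satisfies $\varepsilon(v,u-b)\lesssim\|m-m_0\|$, and

$$\sqrt{\Gamma(u)}\asymp\inf_{m\text{ wrong}}\|m-m_0\|\asymp\inf_{v\text{ wrong},\,w}\varepsilon(v,w). \tag{4}$$

The nonrespondents can be eliminated. Write $t=T(u)$, $t'=T(v)$ and $d=t-t'$. Number the oriented edges $ij,jk,ki$ of a triangle by $1,2,3$.

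**Lemma 2 (Triangle identity).** On every triangle and for every $w$, the quantity

$$F=t_1d_2d_3+t_2d_3d_1+t_3d_1d_2-Kd_1d_2d_3$$

satisfies $|F|\lesssim\varepsilon(v,w)$. If the three $d_e$ are nonzero, then

$$F=d_1d_2d_3\,(\zeta_1+\zeta_2+\zeta_3-K),\qquad \zeta_e=t_e/d_e. \tag{5}$$

The alias equations are therefore *linear* in the symmetric array $\zeta$. Appendix B proves both lemmas.

## 3 Exact item-count threshold

**Theorem 1 (A: Exact aliases).**

(i) If $n\in\{2,3\}$, every sufficiently small $u$ has a wrong alias.

(ii) Let $n=4$. For each of the three splittings into two pairs, let $y_k$ be the larger of the two absolute utility gaps. Put

$$\rho_*(u)=\frac12+\frac12\sum_{k=1}^3e^{-2y_k}.$$

There is exactly one alias if $\rho<\rho_*(u)$, and none otherwise. The alias preserves the ranking if $\rho>1/2$, makes all utilities equal if $\rho=1/2$, and reverses the ranking if $\rho<1/2$.

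(iii) If $n\ge5$ and $\rho\ne1/2$, there is no alias. At $\rho=1/2$ the only alias has $v=0$.

At $\rho=1/2$, $\Gamma(u)=0$ for every $n$ and $u$.

The threshold comes from equation 5. On four items, constant triangle sums only force opposite edges to have equal $\zeta$. On five items they force $\zeta\equiv K/3$, which says that $T(v)=\lambda T(u)$. This rescaled array is a Bradley–Terry array only when $\lambda^3=\lambda$. Appendix B gives the details.

## 4 Level–response phase diagram

Let $u_\Delta=u^0+\Delta x$. A *level* is a maximal set of items with equal $u^0$. Assume that some level contains at least two items, and that $x$ has distinct entries within each level.

**Theorem 2 (B: Information orders).** Let $n\ge5$ and $\rho\ne1/2$. As $\Delta\downarrow0$, we have $\Gamma(u_\Delta)\asymp\Delta^k$, with $k$ as follows.

| Levels of $u^0$ | $\rho>1/2$ | $\rho<1/2$ |
|---|---|---|
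| Three or more | 4 | 4 |
| Two, each with at least two items | 6 | 6 |
| Two, one of them a single item | 6 | 8 |
| One | 6 | 10 |

The same table holds if only one prescribed pair within a level must be ordered.

The last row is also the uniform worst case. For fixed $B>0$, the infimum of $\Gamma(u)$ over all $u$ with $\Delta\le|u_{ij}|\le B$ for $i\ne j$ has order $\Delta^6$ if $\rho>1/2$, and order $\Delta^{10}$ if $\rho<1/2$.

**Proof mechanism.** The order-ten alternative comes from two simultaneous identities:

$$\lambda=\rho+q\mu,\qquad \lambda^3=\rho+q\mu^3. \tag{6}$$

Since $\tanh$ is odd, respondents $u$ and nonrespondents $\mu u$ mimic a population $\lambda u$ with a fifth-order error. For example, at a 20% response rate, nonrespondents $-2u/3$ produce the population $-u/3$. This alternative is wrong exactly when $\rho<1/2$.

The main work is to exclude better alternatives, including those that move different groups of items on different scales. Appendix C does this.

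### 4.1 Leading coefficient and attainment

Call a sequential rule *$\delta$-sound* if, under every model (1), it has probability at most $\delta$ of stopping with a ranking that puts some $i$ above $j$ although $v_i<v_j$. Termination is not required everywhere, because the class contains unidentified models. Let $\tau$ count queries, and let $\operatorname{kl}$ denote binary relative entropy.

**Theorem 3 (C: Order-ten coefficient and sample complexity).** Let $n\ge5$.

(i) If $\rho<1/2$ and $x$ has distinct entries, then

$$\lim_{\Delta\downarrow0}\frac{\Gamma(\Delta x)}{\Delta^{10}}=\frac{18\,\rho^3(1-\rho^2)^2(1-2\rho)^2}{25\,(2-\rho)^8}\,E(x)^2, \tag{7}$$

where

$$E(x)=\min_{f,g\in\mathbb R^n}\ \max_{i<j}\,\bigl|x_{ij}^5-x_{ij}^2f_{ij}-g_{ij}\bigr|>0.$$

(ii) For $\delta<1/2$, every $\delta$-sound rule has $\mathbb E_{m_0}\tau\ge\operatorname{kl}(1-\delta,\delta)/\Gamma(u)$. There is a $\delta$-sound rule, depending only on $n$ and $\delta$, that satisfies

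$$\mathbb E_{m_0}\tau\lesssim\Delta^{-k}\bigl(\log(1/\delta)+\log\log(1/\Delta)\bigr)$$

in every case of the table.

## 5 Which items should be added?

Take five or more nearly equal contenders and a response rate below one half. Ordering them has exponent 10. Adding one clearly different item lowers the exponent to 8. Adding two such items of nearly equal strength lowers it to 6. Adding two at different levels lowers it to 4. Further items cannot lower it again.

With only two contenders, three reference items occupying at least two other levels give exponent 4. The references need no calibration: their utilities and reporting biases are profiled along with everything else.

### 5.1 Scope and design implications

The assumption that links different pairs is that the response slope has the form $b_i-b_j$. With an arbitrary slope for each pair, the source paper's binary obstruction remains.

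The theorems concern a constant true response rate and a fixed number of items, with all pairs available. Other true response mechanisms are not classified here. For four items with $\rho>1/2$, identification of the ranking is proved, but its rate is not.

Comparisons within groups matter. Suppose all queries cross a bipartition with signs $s_i=\pm1$. For small $\eta$, put $e^{2w_i}=e^{2u_i}+\eta s_i$ and $e^{2v_i}=e^{2u_i}+q\eta s_i$. On each queried pair, the denominator of $T(z)_{ij}=(e^{2z_i}-e^{2z_j})/(e^{2z_i}+e^{2z_j})$ is unchanged. The mixture equation then holds exactly, however many items there are.

## A Earlier work and borrowed ideas

| Source | What it supplies | What is added here |
|---|---|---|
| Anonymous (2026) | The one-pair model, its binary aliases, and quartic information from a tie | Identification and sharp orders with neither ties nor protocols |
| Dittrich et al. (2012) | Selection likelihoods for missing paired comparisons | Exact identification thresholds for model (1) |
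| Zhang et al. (2022) | Generic identifiability of two Bradley–Terry components | Exact and quantitative analysis of mixtures that collapse to one component |
| Sturmfels and Welker (2012) | Polynomial equations of the Bradley–Terry model | The linear form (5) of the alias equations |
| Miao et al. (2016) | Logistic reflection aliases, the mechanism at $\rho=1/2$ | The four-item twin and the change of order across $1/2$ |
| Rotnitzky et al. (2000); Ho and Nguyen (2019) | Rates governed by higher derivatives and polynomial cancellation | The global phase diagram |

The change of measure, the confidence-set stopping rule, and the Elfving-type minimax step in Appendix D are standard.

## B Proofs of the reductions and the exact threshold

### B.1 Proof of Lemma 1

Fix a pair $e$ and a model $m$. Let $R$ be the response probability, and let $\tanh\alpha$ be the mean score among respondents. By Bayes' rule, the mean latent score among nonrespondents is $\tanh(\alpha-b_e)$. Hence

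$$\tanh v_e=R\tanh\alpha+(1-R)\tanh(\alpha-b_e). \tag{8}$$

Near the true law, $(R,\alpha)$ is a smooth function of the observed probabilities, with true value $(\rho,u_e)$. Since $\tanh$ is bounded and Lipschitz, $\varepsilon(v,u-b)\lesssim\|m-m_0\|$. Away from the true law, this follows from $\varepsilon\le2$.

Conversely, fix $v,w$. The mixture with response rate $\rho$, respondent mean $\tanh u_e$ and nonrespondent mean $\tanh w_e$ has response logit

$$\log\frac{\rho\cosh w_e}{q\cosh u_e}+y(u_e-w_e).$$

This has the form (1). Keep this logit and change the latent mean to $\tanh v_e$. The resulting model satisfies $\|m-m_0\|\le\varepsilon(v,w)/2$. This proves the alias criterion and the second comparison in (4). Given $v$ and the observed laws, (1) determines $a$ and $b$.

For the first comparison, the uniform design and Pinsker's inequality give the lower bound. The true probabilities are bounded below, so $D_{\rm KL}\le\chi^2\lesssim\|m-m_0\|^2$ when the distance is small. When the infimum distance is not small, use $\Gamma\lesssim1$, witnessed by the wrong model $(-u,0,0)$. ∎

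### B.2 Proof of Lemma 2

On a triangle, set

$$\Phi(s)=s_1+s_2+s_3+s_1s_2s_3=\tfrac12\Bigl[\prod(1+s_e)-\prod(1-s_e)\Bigr].$$

An antisymmetric array with entries in $(-1,1)$ has the form $T(z)$ exactly when $\Phi$ vanishes on all triangles. Indeed, that condition says that its inverse hyperbolic tangent sums to zero around every triangle.

The polynomial $\theta\mapsto\Phi(t-\theta d)$ has degree at most three and vanishes at $0$ and $1$. Reading off its cubic and quadratic coefficients gives

$$\Phi(t-\theta d)=\theta(\theta-1)\bigl[t_1d_2d_3+t_2d_3d_1+t_3d_1d_2-(1+\theta)d_1d_2d_3\bigr]. \tag{9}$$

At $\theta=1/q$, the right side is $\rho F/q^2$. The bounded array $t-d/q$ is within $\varepsilon/q$ of $T(w)$, where $\Phi$ vanishes. Thus $|F|\lesssim\varepsilon$. Equation 5 follows by factoring. ∎

### B.3 Triangle sums

For a symmetric array $\xi$, let $S_{ijk}=\xi_{ij}+\xi_{jk}+\xi_{ki}$. For four distinct items,

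$$2(\xi_{ij}-\xi_{kl})=S_{ijk}+S_{ijl}-S_{ikl}-S_{jkl}. \tag{10}$$

**Lemma 3.** Let $n\ge5$.

(a) Suppose $2\le|A|\le n-2$, and $S=0$ on every triangle meeting both $A$ and its complement. Then, for some $c$, $\xi=c$ on edges crossing this cut and $\xi=-2c$ on all other edges.

(b) If every triangle sum vanishes, then $\xi=0$.

If the relevant sums are $O(\eta)$, the conclusions hold with error $O(\eta)$.

*Proof.* For (a), assume $|A|\ge3$ by symmetry. Equation 10 gives $\xi_{ik}=\xi_{jl}$ for distinct $i,j\in A$ and distinct $k,l\notin A$. Using a third item $h\in A$ gives $\xi_{ik}=\xi_{hl}=\xi_{jk}$. All crossing entries are therefore equal, and the triangle sums determine the others.

For (b), apply (a) with $|A|=3$. The triangle $A$ gives $-6c=0$.

The approximate statements hold because the distance to the kernel of a fixed linear map is at most a constant times the norm of the image. ∎

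### B.4 Proof of Theorem 1

For $n\ge3$, an alias has $d_e\ne0$ on every edge. Otherwise, take $d_{ij}=0$ and choose $k$ with $(u-v)_k\ne(u-v)_i$. Then $F=t_{ij}d_{jk}d_{ki}\ne0$, contrary to Lemma 2.

**Five or more items.** Equation 5 and Lemma 3(b) give $\zeta\equiv K/3$, so $t'=\lambda t$. But

$$\Phi(\lambda t)=(\lambda^3-\lambda)t_1t_2t_3. \tag{11}$$

Thus $\rho=1/2$ and $v=0$. Conversely, at $\rho=1/2$ the choice $v=0$, $w=-u$ has zero error for every $n$. Wrong vectors accumulate at $0$, so $\Gamma=0$.

**Four items.** For any $w$, the array $\rho t+qT(w)$ has entries in $(-1,1)$. Apply (9) with $t-T(w)$ in place of $d$ and with $\theta=q$. It follows that aliases correspond exactly to those $w$ for which

$$\sum_{e\in\text{triangle}}\frac1{1-T(w)_e/t_e}=2-\rho \tag{12}$$

on every triangle, with nonzero denominators. By (10), the ratios $T(w)_e/t_e$ then agree on opposite edges.

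To solve this last condition, use the coordinates

$$X_1=z_1+z_2-z_3-z_4,\quad X_2=z_1-z_2+z_3-z_4,\quad X_3=z_1-z_2-z_3+z_4.$$

The gaps on opposite edges are $(X_i\pm X_j)/2$, and

$$\tanh\frac{X_i\pm X_j}2=\frac{\sinh X_i\pm\sinh X_j}{\cosh X_i+\cosh X_j}.$$

Put $h_i=\sinh X_i(u)$. The ratios $T(z)_e/t_e$ agree on opposite edges exactly when $h_j\sinh X_i(z)=h_i\sinh X_j(z)$ for all $i,j$. Equivalently, $\sinh X_i(z)=\kappa h_i$ for one real $\kappa$. Call this vector $z(\kappa)$. Its three ratios are

$$L_{ij}(\kappa)=\kappa\,\frac{\sqrt{1+h_i^2}+\sqrt{1+h_j^2}}{\sqrt{1+\kappa^2h_i^2}+\sqrt{1+\kappa^2h_j^2}}.$$

Each is odd, is strictly increasing, and equals $1$ at $\kappa=1$. Their limits at $+\infty$ are the numbers $\coth y_k$.

Let $G(\kappa)=\sum_{i<j}(1-L_{ij}(\kappa))^{-1}$. Every triangle contains one edge from each splitting, so (12) becomes $G(\kappa)=2-\rho$. For $\kappa>1$, $G$ is negative. On $(-\infty,1)$, it increases strictly from

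$$\sum_k(1+\coth y_k)^{-1}=2-\rho_*(u)$$

to $+\infty$. This proves the existence and uniqueness assertions.

For the resulting alias, $\zeta$ has all triangle sums equal to $K$. By (10) again, $v=z(\kappa')$ with $G(\kappa')=K$. Since $G(0)=3$, the sign of $\kappa'$ is that of $K-3$, hence that of $\rho-1/2$. Every ratio $t'_e/t_e$ has this sign.

**Two or three items.** Relabel so that $u_1>u_2$. For $n=3$, fix a small $\eta>0$ and consider the segment with endpoints $v=\eta(0,2,\pm1)$. Every point on it is wrong. At $u=0$, the values $F=Kt'_1t'_2t'_3$ at the endpoints have opposite signs. These signs persist for small $u$, so $F$ vanishes somewhere on the segment.

At that point, $t-d/q$ has entries in $(-1,1)$ and satisfies $\Phi=0$ by (9). It therefore equals some $T(w)$, which gives an alias. For $n=2$ there is no triangle condition, and any small wrong $v$ works. ∎

## C Proof of the phase diagram

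By Lemma 1, it suffices to show that the infimum of $\varepsilon$ over wrong alternatives has order $\Delta^{k/2}$.

### C.1 Constructions

Let $\mathcal L(p)=p(\lambda)-\rho p(1)-qp(\mu)$ for polynomials $p$. Direct substitution gives $\mathcal L(1)=\mathcal L(z)=0$ and $1+\lambda+\mu=0$. Thus $1,\lambda,\mu$ all satisfy an equation $z^3=cz+\lambda\mu$. This proves (6) and also gives

$$\mathcal L(z^5)=\lambda\mu\,\mathcal L(z^2)=-\rho q\lambda\mu(1-\mu)^2. \tag{13}$$

**Any levels.** Take $v=u^0-\Delta x$ and $w=u^0-(1+\rho)\Delta x/q$. The linear terms cancel, so $\varepsilon=O(\Delta^2)$. With one level, $\tanh''(0)=0$ improves this to $O(\Delta^3)$.

**Two levels.** Let $A$ be a level containing the pair to be reversed. Let $z$ vanish outside $A$ and take values $\pm M$ on $A$. Set

$$w=u+\Delta z,\qquad v=u+q\Delta z+c\Delta^2\mathbf 1_A.$$

Suitable signs and a large fixed $M$ reverse the pair. The error on edge $e$ is

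$$\Delta^2\Bigl[c(\mathbf 1_A)_e\tanh'(u^0_e)-\tfrac12\rho q\,z_e^2\tanh''(u^0_e)\Bigr]+O(\Delta^3).$$

The bracket vanishes within levels. It has a common value on all edges directed out of $A$, and one choice of $c$ makes that value zero. Hence $\varepsilon=O(\Delta^3)$.

**Two levels with a single item, $\rho<1/2$.** Give the single item utility zero in $u,v,w$. Write the other true utilities as $y+\Delta x_i$, with $y\ne0$. Since $|\lambda|,|\mu|<1$, we can define

$$V=\operatorname{artanh}(\lambda\tanh y),\qquad W=\operatorname{artanh}(\mu\tanh y).$$

Consider the equation

$$\tanh(V+\rho h+qf)-\rho\tanh(y+h)-q\tanh(W+f)=0.$$

It holds at $(h,f)=(0,0)$. The partial derivatives there are $\rho(1-\lambda^2)\tanh^2y$ and $q(\mu^2-\lambda^2)\tanh^2y$. The second is nonzero, because $\mu^2-\lambda^2=3\rho/(2-\rho)$. The implicit function theorem and (6) give a solution $f(h)=\mu h+O(h^2)$.

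Set $w_i=W+f(\Delta x_i)$ and $v_i=V+\rho\Delta x_i+qf(\Delta x_i)$. Edges to the single item have zero error. On the other edges, $v_e=\rho u_e+qw_e$ exactly, while

$$w_e=\mu u_e+O(\Delta^2),\qquad v_e=\lambda u_e+O(\Delta^2).$$

The cubic identity in (6) gives $\varepsilon=O(\Delta^4)$. All these edges are reversed, since $\lambda<0$.

**One level, $\rho<1/2$.** Take $u=\Delta x$, $v=\lambda u$ and $w=\mu u$. Equation 6 gives $\varepsilon=O(\Delta^5)$, and every pair is reversed.

Each construction can reverse any prescribed pair within a level. The lower bounds below cover all wrong vectors, so the prescribed-pair assertion will follow too.

### C.2 A nearly matching wrong model moves every edge

Consider a sequence with $\Delta\to0$, $u$ bounded, all $|u_{ij}|\gtrsim\Delta$, and $v$ wrong. The vectors $v,w$ need not be bounded. We pass to subsequences freely and fix a wrong edge along the sequence. On that edge,

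$$|d_e|>|t_e|\gtrsim\Delta,\qquad 0<\zeta_e<1. \tag{14}$$

Put $z=u-v$ and $D=\max_e|d_e|\gtrsim\Delta$. Boundedness of $u$ gives $|d_e|\asymp\min(1,|z_e|)$.

**Lemma 4.** If $\varepsilon=o(\Delta D^2)$, then all $\zeta_e$ are eventually defined and bounded. Consequently, on every triangle,

$$|\zeta_1+\zeta_2+\zeta_3-K|\lesssim\frac{\varepsilon}{|t_1t_2t_3|}. \tag{15}$$

*Proof.* Assume that each $d_e/D$ converges. The relation $d_{ij}=o(D)$ is then an equivalence relation with at least two classes. Edges between classes have $|d_e|\asymp D$. Let $M$ be one plus the largest $|\zeta_e|$ on these edges. Then $MD=O(1)$.

Suppose $i,j$ share a class and $k$ lies outside it. Divide the bound in Lemma 2 by $d_{jk}d_{ki}$ to get

$$t_{ij}+d_{ij}(\zeta_{jk}+\zeta_{ki}-K)=o(\Delta)=o(|t_{ij}|).$$

Hence $d_{ij}\ne0$ and

$$(1+o(1))\zeta_{ij}+\zeta_{jk}+\zeta_{ki}=K. \tag{16}$$

All entries of $\zeta$ are therefore $O(M)$.

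Suppose $M\to\infty$, and let $\xi=\lim\zeta/M\ne0$. The sum of $\xi$ vanishes on every triangle not contained in one class. For triangles meeting two classes, this follows from (16). For those meeting three, it follows from (5) and $\varepsilon/D^3\to0$. Also, $\xi$ vanishes on the wrong edge, by (14).

Let $A$ be a largest class. There are three cases.

* If $|A|\le2$, Lemma 3(b) gives $\xi=0$.
* If $3\le|A|\le n-2$, Lemma 3(a) shows that every entry is $c$ or $-2c$. One entry vanishes, so $\xi=0$.
* If $|A|=n-1$, let $k$ be the remaining item. For $i,j\in A$,
$$|t_{ik}-t_{jk}|\le|u_{ij}|\lesssim M|d_{ij}|=o(MD).$$
Since $MD=O(1)$, both $u_{ij}$ and $D$ tend to zero. Now $d_{ik}=(1+o(1))z_{ik}\operatorname{sech}^2u_{ik}$ and $z_{ij}=o(|z_{ik}|)$, so $d_{ik}/d_{jk}\to1$. It follows that $\xi_{ik}=\xi_{jk}$. Call this common value $c$. The triangle sums give $-2c$ inside $A$, and again $\xi=0$.

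Each case is a contradiction, so $M$ is bounded. Thus $|d_e|\gtrsim|t_e|$, and (5) gives (15). ∎

### C.3 Lower bounds on the error

Write $\ell_e=t'_e/t_e$, which equals $1-1/\zeta_e$ when $d_e\ne0$. The subtraction formula for $\tanh$, applied to both $t$ and $t'$, gives

$$\ell_{ij}(1-\ell_{ik}\ell_{jk}t_{ik}t_{jk})=\ell_{ik}(1-t_{ik}t_{jk})+(\ell_{ik}-\ell_{jk})\frac{t_{jk}}{t_{ij}}. \tag{17}$$

**Uniform bounds.** If $\varepsilon=o(\Delta^3)$, Lemma 4 applies. Equation 15 and Lemma 3(b), applied to $\zeta-K/3$, yield

$$\ell_e=\lambda+O(\varepsilon/\Delta^3)\quad\text{on every edge}. \tag{18}$$

For $\rho>1/2$ we have $\lambda>0$, which contradicts wrongness. Hence $\varepsilon\gtrsim\Delta^3$.

For $\rho<1/2$, suppose $\varepsilon=o(\Delta^5)$. On any triangle, (11) and (18) give

$$0=\Phi(t')=(\lambda^3-\lambda)t_1t_2t_3+o\bigl(\Delta^2\max(|t_1|,|t_2|,|t_3|)\bigr).$$

The remainder is $o(|t_1t_2t_3|)$, a contradiction. Hence $\varepsilon\gtrsim\Delta^5$.

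Together with the constructions, these bounds prove the uniform statement and the one-level row. They also prove both two-level rows for $\rho>1/2$.

**Two levels, $\rho<1/2$.** Take $i,j$ in one level and $k$ in the other. If one level is a single item, suppose $\varepsilon=o(\Delta^4)$. Then (18) gives

$$\ell_e\to\lambda\ \text{ for all }e,\qquad \ell_{ik}-\ell_{jk}=o(\Delta). \tag{19}$$

If both levels have at least two items, suppose only $\varepsilon=o(\Delta^3)$. Equation 18 still gives the first assertion of (19). Triangles meeting both levels have $|t_1t_2t_3|\asymp\Delta$, so (15) and Lemma 3(a) give the second.

In either case, the limit of (17) is $\lambda(1-\lambda^2p)=\lambda(1-p)$, with $p=\tanh^2u^0_{ik}>0$. This contradicts $\lambda^3\ne\lambda$.

**Three or more levels.** Suppose $\varepsilon=o(\Delta^2)$, and put $t^0=T(u^0)$.

*Case 1: $D\to0$.* By (14), the wrong edge $ij$ lies within a level. Choose $k,l$ from two other, distinct levels. Let $D'\gtrsim\Delta$ be the largest $|d_e|$ among these four items, and normalize $z_i=0$. On these items, $z/D'$ has a nonconstant limit $\hat z$, and

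$$d_e/D'\to\hat d_e=\hat z_e\operatorname{sech}^2u_e^0.$$

Divide $F_{ijk}$ by $d_{ij}D'$, whose absolute value is $\gtrsim\Delta^2$. Since $\zeta_{ij}$ is bounded by (14), the limit is

$$t^0_{ik}(\hat d_{ki}+\hat d_{kj})=0.$$

Thus $\hat z_k=(\hat z_i+\hat z_j)/2$. The same holds for $\hat z_l$. Nonconstancy gives $\hat z_i\ne\hat z_k=\hat z_l$, so

$$F_{ikl}/D'^2\to t^0_{kl}\hat d_{li}\hat d_{ik}\ne0.$$

This contradicts $\varepsilon=o(\Delta^2)$.

*Case 2: $D\gtrsim1$.* Lemma 4 applies. Choose a level $A$ with at least two items; necessarily $|A|\le n-2$. Triangles crossing this cut have $|t_1t_2t_3|\gtrsim\Delta$. By (15) and Lemma 3(a), there is a bounded sequence $c$ such that

$$\zeta_e=\begin{cases}K/3+c+o(\Delta)&\text{on crossing edges},\\ K/3-2c+o(\Delta)&\text{on other edges}.\end{cases}$$

Both groups contain an edge between different levels, where $|\zeta_e|\ge|t_e|/2\gtrsim1$. Therefore $\ell_e$ has a finite limit $\alpha$ on crossing edges and a finite limit $\beta$ on the others. Moreover, the crossing ratios differ by $o(\Delta)$.

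Take $i,j\in A$, and take $k,l$ from two other, distinct levels. Apply (17) to $(i,j,k)$ and to $(k,l,i)$. The limits give

$$\beta(1-\alpha^2p)=\alpha(1-p)$$

at the two distinct values $p=(t^0_{ik})^2$ and $p=t^0_{ik}t^0_{il}$. Hence $\alpha=\beta$ and $\alpha^3=\alpha$. The first equality forces $c\to0$, so $\alpha=\lambda$. This contradicts the second equality and completes the proof of Theorem 2. ∎

## D Proofs of the coefficient and the sample bounds

### D.1 Proof of Theorem 3(i)

Write $r=T(v)-\rho T(u)-qT(w)$, with $w=u-b$. Suppose $u,w\to0$ and $\|m-m_0\|\to0$. In the notation of (8),

$$r_e=(1+o(1))(\alpha-u_e)+o(1)(R-\rho).$$

The chain rule for KL gives

$$D_{\rm KL}(P^e_{m_0}\|P^e_m)=(1+o(1))\Bigl[\frac{(R-\rho)^2}{2\rho q}+\frac\rho2(\alpha-u_e)^2\Bigr]\ge(1-o(1))\frac\rho2r_e^2. \tag{20}$$

For given small $v,b$, choose $a_e$ so that $R=\rho$. This is possible because $R$ increases from $0$ to $1$ with $a_e$. Equation 8 then forces $\alpha\to0$, and (20) is an asymptotic equality.

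Now put $u=\Delta x$ and write

$$w=\mu u+\Delta^3f,\qquad v=\lambda u+q\Delta^3f+\Delta^5g. \tag{21}$$

For $f=O(1)$ and $g=O(\Delta^{-2})$, Taylor expansion gives

$$r_e=\Delta^5\bigl[\gamma x_e^5+q(\mu^2-\lambda^2)x_e^2f_e+(1+O(\Delta^2))g_e\bigr]+O(\Delta^7), \tag{22}$$

where, by (13),

$$\gamma=\frac2{15}\mathcal L(z^5)=\frac{6\rho(1-\rho^2)(2\rho-1)}{5(2-\rho)^4}.$$

Choose fixed $f,g$ to minimize the largest absolute leading term, which is then $|\gamma|E(x)$. The model is wrong for small $\Delta$, so

$$\limsup\Gamma(\Delta x)/\Delta^{10}\le\tfrac12\rho\gamma^2E(x)^2.$$

Theorem 2 now implies $E(x)>0$.

For the reverse inequality, the convex minimax theorem gives a design $\pi^*$ with

$$\min_{f,g}\sum_e\pi_e^*(x_e^5-x_e^2f_e-g_e)^2=E(x)^2.$$

Mix $\pi^*$ with a fraction $\eta>0$ of the uniform design. Take wrong models within $\Delta^{11}$ of the infimum for this mixed design. Their weighted KL is $O(\Delta^{10})$. Pinsker's inequality and Lemma 1 therefore give $\varepsilon=O(\Delta^5)$.

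By (18), $v=\lambda u+O(\Delta^3)$, and then $w=\mu u+O(\Delta^3)$. Thus (21) and (22) apply, and (22) shows that $g$ is bounded. Equation 20 yields

$$\liminf\Gamma(\Delta x)/\Delta^{10}\ge(1-\eta)\tfrac12\rho\gamma^2E(x)^2.$$

Letting $\eta\downarrow0$ proves (7). ∎

### D.2 Proof of Theorem 3(ii)

For the lower bound, assume $\mathbb E_{m_0}\tau<\infty$. Let $N_e$ count queries of $e$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that, for an event $H$ determined on stopping,

$$\sum_e\mathbb E_{m_0}[N_e]\,D_{\rm KL}(P^e_{m_0}\|P^e_m)\ge\operatorname{kl}(\mathbb P_{m_0}H,\mathbb P_mH).$$

Take $H$ to be stopping with the ranking of $u$. Its probability is at least $1-\delta$ under $m_0$, and at most $\delta$ under each wrong model. Normalizing the expected counts gives the bound.

For the upper bound, query all $L=\binom n2$ pairs in each round. After round $N$, retain the models whose outcome probabilities are all within

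$$r_N=\sqrt{\frac{\log(12LN^2/\delta)}{2N}}$$

of the empirical frequencies. Stop when some strict ranking is contradicted by no retained model, and output such a ranking. By Hoeffding's inequality, the generating model is ever excluded with probability at most $\sum_N\delta/(2N^2)<\delta$. The rule is therefore sound.

Let $h=\inf_{m\text{ wrong}}\|m-m_0\|$. Lemma 1 and Theorem 2 give $h\asymp\Delta^{k/2}$. Once $r_N<h/2$, the rule stops whenever all empirical errors are below $h/2$. It therefore survives such a round with probability at most $6Le^{-Nh^2/2}$.

The condition $r_N<h/2$ holds after $O\bigl(h^{-2}[\log(1/\delta)+\log\log(1/h)]\bigr)$ rounds. The survival probabilities after that point sum to $O(h^{-2})$, which proves the bound. ∎
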